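# Optimal Unsupervised Evaluation Does Not Require Independent Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

When clean images are unavailable, a denoiser must be evaluated against noisy references. Marcos Morales et al. showed that three references give a consistent estimate of the mean squared error (MSE), provided that the noise is independent across pixels and has bounded fourth moments. They left correlated noise and perceptual metrics open. In this work we address both, with upper and lower bounds. We assume only that the $m$ references are independent of each other and centered at the clean image, with pixel variances at most $\sigma^2$ and covariance norm at most $\kappa\sigma^2$. The effect of correlation is to replace the number of pixels $n$ by $N=\lfloor n/\kappa\rfloor$. For the MSE, two references suffice, consistency is possible exactly when $N\to\infty$, and we find the exact asymptotic minimax risk. For every Lipschitz loss, we show that the minimax error is governed by the distance from the loss to bandlimited functions. For the mean absolute error it is asymptotic to $\beta\sigma/\sqrt{m\log N}$ when $m\gg\log N$, where $\beta\approx0.2802$ is Bernstein's constant. For the structural similarity index, on the order of $\log N$ references are necessary and sufficient to reach error $O(N^{-1/2})$.

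## 1. Introduction

In microscopy and astronomy, denoisers are often trained and applied without any clean data. Comparing them calls for metrics that can be computed from noisy measurements alone. Marcos Morales et al. (2023) introduced such a metric, the unsupervised MSE (uMSE). Their main theorem states that it estimates the MSE of an $n$-pixel image with squared error $O(1/n)$. The theorem uses three references, independent pixels, bounded fourth moments and bounded entrywise denoising errors.

Two restrictions limit this guarantee. First, detector noise is often correlated. In their electron-microscopy study, the authors had to subsample the images and select frames with low correlation. Second, the construction is specific to the squared error. It does not cover the mean absolute error (MAE) or the structural similarity index (SSIM). Dependent noise and SSIM both appear among their open questions.

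In this work we remove both restrictions, and we ask how accurate any unsupervised metric can be. The noise may be heavy-tailed, signal-dependent, different in each reference, and dependent across pixels in an unknown way. Only its mean and covariance are constrained.

Our contributions are:

1. A consistency theorem for the MSE under these conditions, with a constant that no estimator can improve asymptotically (Theorems 4.1 and 4.3).
2. A description of the losses that a fixed number of references can estimate (Theorem 4.4).
3. Upper and lower bounds for each individual Lipschitz loss, which give the exact constant for the MAE when $m\gg\log N$ (Theorem 4.5 and Corollary 4.6).
4. An unsupervised SSIM that uses the optimal order of references (Theorem 4.7).

## 2. Background and Related Work

**Unsupervised metrics.** The uMSE subtracts an estimate of the noise variance from the Noise2Noise cost of Lehtinen et al. (2018). Recent applications still use its three-reference form (Vaheb et al., 2026). We are not aware of earlier lower bounds for this evaluation problem.

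**Unbiased estimation of polynomials.** Our building block is the classical U-statistic (Halmos, 1946; Hoeffding, 1948). Its quadratic case, which we use for the MSE, is standard in high-dimensional testing (Chen & Qin, 2010). Taylor expansion around a pilot estimate is studied by Jiao & Han (2020) and Koltchinskii & Li (2023), and frequency truncation by Zhou & Li (2019). The closest method is that of Zhou, Li & Zhang (2021). They observe that the variances of the degenerate terms in such an expansion depend only on the noise covariance, and they treat nonsmooth additive functionals. Their general remainder bounds involve higher moments of the noise. We avoid these by using a median-of-means pilot (Nemirovsky & Yudin, 1983).

**Nonsmooth functionals in Gaussian noise.** The pairing of approximation for upper bounds with dual priors for lower bounds comes from Lepski et al. (1999) and Cai & Low (2011). See also Collier & Comminges (2019) and Polyanskiy & Wu (2019). For the $\ell_1$ norm of a Gaussian mean, Cai and Low found the exact asymptotic risk for bounded means and its order for unbounded means.

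**Populations of means.** Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of $n$ means from $m$ Bernoulli observations of each. A recent preprint (arXiv:2612.50815) obtains the Wasserstein rate $n^{-1/2}+m^{-1}+(m\log n)^{-1/2}$ for real measurements on independent units under moment assumptions. We therefore do not claim the order of the MAE rate for independent pixels as new. What we add is dependence between pixels, bounds for each individual loss, exact constants, and SSIM.

## 3. Unsupervised Metrics From Any Number of References

Let $x\in\mathbb R^n$ be the clean signal, $f(y)\in\mathbb R^n$ the output of a denoiser applied to data $y$, and $a^1,\dots,a^m\in\mathbb R^n$ the noisy references. A loss $\varphi:\mathbb R\to\mathbb R$ defines the supervised metric
$$M_\varphi(x):=\frac1n\sum_{i=1}^n\varphi\big(x_i-f(y)_i\big).$$
The MSE corresponds to $\varphi(t)=t^2$ and the MAE to $\varphi(t)=|t|$.

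### 3.1. The Mean Squared Error

Squaring one noisy residual adds the noise variance to its mean. Multiplying two independent residuals does not.

**Definition 3.1** (Unsupervised MSE with $m$ references). For $m\ge2$,
$$\mathrm{uMSE}_m:=\frac1{n\,m(m-1)}\sum_{j\ne l}\big\langle a^j-f(y),\,a^l-f(y)\big\rangle .$$

For $m=3$ this is the original uMSE averaged over all orderings of the references.

### 3.2. Polynomial Metrics

The same device applies to any polynomial. Write $(m)_r:=m(m-1)\cdots(m-r+1)$.

**Definition 3.2** (Polar form). For a polynomial $P$ on $\mathbb R^n$ of degree at most $m$, $U[P](a^1,\dots,a^m)$ is the unique symmetric function that is affine in each argument and satisfies $U[P](z,\dots,z)=P(z)$.

For every $z\in\mathbb R^n$,
$$U[P]=\sum_{S\subseteq\{1,\dots,m\}}\frac{D^{|S|}P(z)\big[(a^j-z)_{j\in S}\big]}{(m)_{|S|}}.\tag{1}$$
Indeed, the right side is symmetric and multi-affine, and on the diagonal it is Taylor's formula.

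### 3.3. Lipschitz Losses

Let $\mathcal B_\omega$ be the set of real $C^1$ functions whose derivative is bounded and has Fourier transform supported in $[-\omega,\omega]$. These are the real entire functions of exponential type at most $\omega$ with bounded derivative on $\mathbb R$. We use two approximation errors,
$$A_\omega(\varphi):=\inf_{h\in\mathcal B_\omega}\sup_{\mathbb R}|\varphi-h|,\qquad E_m(\varphi;I):=\inf_{\deg p\le m}\sup_I|\varphi-p| .$$
We replace $\varphi$ by a function $h\in\mathcal B_\omega$, and then replace $h$ by a polynomial near a rough estimate of each pixel's error.

**Definition 3.3** (Unsupervised Lipschitz metric). Fix $h\in\mathcal B_\omega$ and integers $k\ge1$ and $m_0\ge2k$ with $m_1:=m-m_0>k$. Among the first $m_0$ references, form $2k-1$ disjoint groups of size $\lfloor m_0/(2k-1)\rfloor$. Let $t_i$ be the median of the group averages of $a_i^j-f(y)_i$, and let $p_i$ be the Taylor polynomial of $h$ at $t_i$ of degree $k-1$. Set
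$$\mathrm uM_\varphi:=U[P](a^{m_0+1},\dots,a^m),\qquad P(z):=\frac1n\sum_i p_i\big(z_i-f(y)_i\big).$$

### 3.4. The Structural Similarity Index

Fix $b\ge2$, constants $C_1,C_2>0$, and positive weights on a $b\times b$ window that sum to one. Let $x,f(y)\in[0,1]^n$ be rectangular images with both sides at least $2b$. The SSIM (Wang et al., 2004) is the average, over all windows $W$ inside the image, of
$$S_W(x):=\frac{2\mu_x\mu_f+C_1}{\mu_x^2+\mu_f^2+C_1}\cdot\frac{2s_{xf}+C_2}{s_{xx}+s_{ff}+C_2}.$$
Here $\mu$ and $s$ denote the weighted means and covariances of $x$ and $f(y)$ in $W$.

**Definition 3.4** (Unsupervised SSIM). Fix $k\le m$. Let $p_W$ be the tensor Chebyshev series of $S_W$ on $[0,1]^W$, truncated at total degree $k$. Then $\mathrm{uSSIM}:=U[P]$, where $P$ is the average of the $p_W$.

## 4. Statistical Properties of the Metrics

As in Marcos Morales et al. (2023), $x$ and $y$ are deterministic and the references are random.

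**Noise Model.** Let $\sigma>0$ and let $\kappa\in\{1,\dots,n\}$.

**Condition 1 (independent references):** The vectors $a^1,\dots,a^m$ are independent. The entries within a vector may be dependent.

**Condition 2 (centered noise):** $\mathbb E[a^j]=x$ for every $j$.

**Condition 3 (bounded covariance):** $\operatorname{Var}[a^j_i]\le\sigma^2$ and $\|\operatorname{Cov}[a^j]\|_{\rm op}\le\kappa\sigma^2$ for all $i,j$.

We call $N:=\lfloor n/\kappa\rfloor$ the *effective number of pixels*. Independent pixels give $\kappa=1$. In general, $\kappa$ can be any integer bound on the absolute row sums of the correlation matrices. For example, on a square image, correlations that decay like $\text{distance}^{-s}$ with $0<s<2$ allow $N$ of order $n^{s/2}$.

For a metric $M$ and a set of signals $\mathcal X$, the *minimax error* is
$$R:=\inf_T\ \sup\ \big(\mathbb E[(T-M(x))^2]\big)^{1/2}.$$
The supremum is over $x\in\mathcal X$ and all noise laws satisfying Conditions 1–3. The infimum is over all functions $T$ of the references, which may also depend on $f(y)$, $\sigma$ and $\kappa$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants. Logarithms are natural.

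**Guarantees for the MSE.** We begin with the extension of the original consistency theorem.

**Theorem 4.1** (The $\mathrm{uMSE}_m$ is unbiased and consistent, proof in Section A.2). *If $m\ge2$ and Conditions 1–3 hold, then $\mathbb E[\mathrm{uMSE}_m]=\mathrm{MSE}$ and*
$$\operatorname{Var}[\mathrm{uMSE}_m]\le\frac{V(\mathrm{MSE})}N,\qquad V(D):=\frac{4\sigma^2D}m+\frac{2\sigma^4}{m(m-1)}.$$

Under white Gaussian noise, the original uMSE has variance $(4\sigma^2\mathrm{MSE}+4\sigma^4)/n$. With the same three references, the bound above is between 3 and 12 times smaller. The other original guarantees also carry over, with $2+\delta$ moments in place of six for normality.

**Corollary 4.2** (PSNR and asymptotic normality, proof in Section A.2). *Fix $m\ge2$ and $\sigma$, and let $N\to\infty$.*

*(i) If the MSE is bounded away from zero, the peak signal-to-noise ratio (PSNR) computed from $\mathrm{uMSE}_m$ differs from the true PSNR by a quantity tending to zero in probability.*

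*(ii) Suppose that all entries are independent, with variances bounded below. Suppose also that their central absolute moments of some order $2+\delta>2$ and the errors $|x_i-f(y)_i|$ are uniformly bounded. Then the standardized $\mathrm{uMSE}_m$ is asymptotically standard normal.*

No estimator, biased or not, improves on Theorem 4.1 asymptotically.

**Theorem 4.3** (The $\mathrm{uMSE}_m$ is asymptotically minimax, proof in Section A.3). *Fix $m\ge2$, $\sigma$ and $D>0$. For the MSE on $\mathcal X=\{x:\mathrm{MSE}\le D\}$,*
$$NR^2\to V(D)\qquad\text{as }N\to\infty.$$
*If $N$ stays bounded, then $R$ stays bounded away from zero. Uniformly consistent evaluation is therefore possible if and only if $\kappa=o(n)$.*

**Guarantees for Other Losses.** With a fixed number of references, consistency extends only to polynomials. In particular, one reference is not enough for the MSE.

**Theorem 4.4** (Consistency with a fixed number of references, proof in Section A.4). *Fix $m$, $\sigma$, $\gamma>0$ and a continuous $\varphi$. For $M_\varphi$ on $\mathcal X=\{x:\|x-f(y)\|_\infty\le\gamma\}$, we have $R\to0$ as $N\to\infty$ if and only if $\varphi$ is a polynomial of degree at most $m$ on $[-\gamma,\gamma]$. If $\gamma\le\sigma$, then $R\to E_m(\varphi;[-\gamma,\gamma])$.*

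The next theorem shows how the accuracy improves with $m$. Define
$$\tau:=\frac\sigma{\sqrt m},\qquad L:=\min\{m,\log N\},\qquad\omega_*:=\frac{\sqrt L}\tau .$$
Averaging the references resolves a loss at scale $\tau$. The best estimator resolves it at the finer scale $1/\omega_*$.

**Theorem 4.5** (The minimax error of every Lipschitz loss, proof in Section A.5). *Let $\varphi$ be 1-Lipschitz, let $N\ge3$, and consider $M_\varphi$ on $\mathcal X=\mathbb R^n$.*

*(i) For every $m\ge1$,*
$$c\,A_{20\omega_*}(\varphi)-C\tau e^{-L/16}\ \le\ R\ \le\ A_{\omega_*/100}(\varphi)+C\tau e^{-L/16}.$$

*(ii) For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that $m\ge C_\varepsilon\log N$ implies*
$$A_{(1+\varepsilon)\omega_*}(\varphi)-C_\varepsilon\tau N^{-\varepsilon/4}\ \le\ R\ \le\ A_{(1-\varepsilon)\omega_*}(\varphi)+C_\varepsilon\tau N^{-\varepsilon/4}.$$

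The lower bound in (ii) already holds for $N$ pixels with known white Gaussian noise. In this regime, heavy tails and an unknown noise law leave the attainable bandwidth unchanged to first order.

Bernstein proved that $A_\omega(|\cdot|)=\beta/\omega$, where $\beta:=\lim_kkE_k(|\cdot|;[-1,1])\approx0.2802$ (see Lubinsky, 2007). This gives the following result.

**Corollary 4.6** (The minimax error of the MAE, proof in Section A.6). *For the MAE on $\mathbb R^n$, all $m\ge1$, and all $N$ above an absolute constant,*
$$R\asymp\frac\sigma m+\frac\sigma{\sqrt{m\log N}}.$$
*If $N\to\infty$ and $m/\log N\to\infty$, then*
$$R=(\beta+o(1))\frac{\sigma}{\sqrt{m\log N}}.$$

The proof also identifies the constant left undetermined by Cai & Low (2011). The minimax squared error for $\|\theta\|_1/n$ from $Z\sim\mathcal N(\theta,I_n)$, with $\theta\in\mathbb R^n$, is $(\beta^2+o(1))/\log n$.

**Guarantees for the SSIM.** The SSIM is analytic in $x$, so its bias can be made exponentially small in $m$.

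**Theorem 4.7** (The SSIM requires logarithmically many references, proof in Section A.7). *There are $c,C>0$, depending only on $\sigma$ and the SSIM parameters, such that for every $f(y)\in[0,1]^n$ and every $m\ge1$, the SSIM on $\mathcal X=[0,1]^n$ satisfies*
$$c\Big(e^{-Cm}+\frac1{\sqrt{mN}}\Big)\le R\le C\Big(e^{-cm}+\frac1{\sqrt{mN}}\Big).$$
*The upper bound is attained by the uSSIM.*

Thus no fixed number of references gives a uniformly consistent estimate of the SSIM. The number needed for error $O(N^{-1/2})$ is of order $\log N$.

## 5. Conclusion and Open Questions

Unsupervised evaluation needs independent references, but it needs neither independent pixels nor moments beyond the second. Our results are theoretical, and several questions remain:

- What is the exact MAE constant when $m=O(\log N)$, and what is the exact exponent in Theorem 4.7?
- Can the estimators of Definitions 3.3 and 3.4 be tuned from data? Unlike $\mathrm{uMSE}_m$, they use the bounds in Condition 3.
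- Can the uSSIM be made practical? Its cost and constants grow quickly with the window size.
- How much is gained by modeling $y$ as a further noisy copy of $x$? Our lower bounds, like the original analysis, treat $y$ as fixed.

## A. Proofs

### A.1. Notation and Common Lemmas

Write $\theta:=x-f(y)$, $w^j:=a^j-x$ and $\|X\|_2:=(\mathbb EX^2)^{1/2}$. For the metrics $M_\varphi$ we subtract $f(y)$ from the references, so that they have mean $\theta$. We use two classical inequalities of Bernstein.

**(B1)** A bounded function $u$ with Fourier transform supported in $[-\omega,\omega]$ is smooth, and $\|u'\|_\infty\le\omega\|u\|_\infty$.

**(B2)** A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|+1)^k$ at every $z\in\mathbb C$.

The following lemmas are proved in Section A.8. The point of the first is that $\kappa$ appears only once, whatever the order $r$.

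**Lemma A.1** (Variance of polar forms). *Assume Conditions 1–3.*

*(a) For distinct $j_1,\dots,j_r$, injective maps $\pi_1,\dots,\pi_r$ from a finite set to the pixels, and real numbers $c_i$,*
$$\mathbb E\Big(\sum_ic_i\prod_{l=1}^rw^{j_l}_{\pi_l(i)}\Big)^2\le\kappa\sigma^{2r}\sum_ic_i^2.$$

*(b) For $z=x$, the terms of (1) are orthogonal in $L^2$, and $\mathbb E\,U[P]=P(x)$.*

*(c) If $P(z)=\frac1n\sum_ip_i(z_i-f(y)_i)$, then*
$$\operatorname{Var}U[P]\le\frac1N\sum_{r=1}^m\frac{\sigma^{2r}}{r!\,(m)_r}\cdot\frac1n\sum_ip_i^{(r)}(\theta_i)^2 .$$

**Lemma A.2** (Two priors). *Consider two joint laws $\mathbb P_\pm$ of a real variable $Y$ and the data. Suppose that $\mathbb E_+Y-\mathbb E_-Y\ge2\Delta$, that $\operatorname{Var}_\pm Y\le s^2$, and that the laws of the data are at total variation distance $t$. Then for every function $T$ of the data, $\|T-Y\|_2\ge(1-t)\Delta-s$ under at least one of the laws.*

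**Lemma A.3** (Two-valued noise). *Suppose that $\mathcal X$ contains all signals obtained by letting $x_i$ range over a compact interval $I_i$ of length at most $2\sigma$ for $i\in\Lambda$, with the other entries fixed. Suppose that on these signals $M(x)=\mathrm{const}+\sum_{i\in\Lambda}\psi_i(x_i)$, with $\psi_i$ continuous. Then, even if all entries are required to be independent,*
$$R\ge\sum_{i\in\Lambda}E_m(\psi_i;I_i)-\Big(\sum_{i\in\Lambda}\big(\max_{I_i}\psi_i-\min_{I_i}\psi_i\big)^2\Big)^{1/2}.$$

**Lemma A.4** (Reduction to independent pixels). *In Theorems 4.3–4.5, $R\ge\frac N{N+1}R^\circ$, where $R^\circ$ is the minimax error of the same problem with $N$ pixels and independent entries.*

### A.2. Proof of Theorem 4.1 and Corollary 4.2

The $\mathrm{uMSE}_m$ is symmetric and multi-affine, and on the diagonal it equals the MSE polynomial. It is therefore the polar form of that polynomial. Apply Lemma A.1 with $p_i(t)=t^2$. The term $r=1$ equals $4\sigma^2\mathrm{MSE}/(mN)$, and the term $r=2$ equals $2\sigma^4/(m(m-1)N)$. This proves the theorem.

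In part (i) of the corollary, the theorem gives $\mathrm{uMSE}_m/\mathrm{MSE}\to1$ in probability, and we take logarithms. For part (ii), $n(\mathrm{uMSE}_m-\mathrm{MSE})$ is the sum over $i$ of the independent centered variables
$$\frac{2\theta_i}m\sum_jw_i^j+\frac2{m(m-1)}\sum_{j<l}w_i^jw_i^l .$$
Their absolute moments of order $2+\delta$ are bounded, because the factors in each product are independent. Their variances are bounded below by the contribution of the second sum. Lyapunov's theorem applies. ∎

### A.3. Proof of Theorem 4.3

Theorem 4.1 gives $NR^2\le V(D)$. By Lemma A.4 it remains to bound $R^\circ$ from below. For each fixed $N$ we have $R^\circ>0$, by Lemma A.2 with Gaussian noise and the two signals $\theta=0$ and $\theta=\sqrt D(1,\dots,1)$. This settles the case of bounded $N$.

For $N\to\infty$ we use a van Trees argument (Gill & Levit, 1995). Put $s_0:=\sigma^2/m$ and $u_0:=D+s_0$. Draw $(u,s)$ from a smooth density $\pi$ with finite Fisher information. We take its support to be a compact subset of $\{0<s<s_0,\ 0<u-s<D\}$ within distance $\varepsilon$ of $(u_0,s_0)$. Given $(u,s)$, draw the $\theta_i$ independently from $\mathcal N(0,u-s)$, and let the noise entries be independent $\mathcal N(0,ms)$.

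Clipping an estimator $T$ to $[0,D]$ does not increase its risk on $\mathcal X$, so assume $0\le T\le D$. By a chi-squared tail bound, $\mathbb E[\mathrm{MSE}^2\,1_{\mathrm{MSE}>D}]$ is exponentially small in $N$. The maximal squared error of $T$ is therefore at least $\mathbb E(T-\mathrm{MSE})^2-o(1/N)$.

Let $Z_i$ be the average of the references at pixel $i$, and put $Q:=\frac1N\sum_iZ_i^2$ and $\rho:=1-s/u$. Given the data and $(u,s)$, the $\theta_i$ are independent $\mathcal N(\rho Z_i,\rho s)$. The conditional mean of the MSE is thus
$$H:=\rho^2Q+\rho s=u-s+\rho^2(Q-u),$$
and its conditional variance is $(4\rho^3sQ+2\rho^2s^2)/N$. Since $\mathbb E[Q\mid u,s]=u$ and $s=(1-\rho)u$,
$$\mathbb E(T-\mathrm{MSE})^2=\frac{\mathbb E[2u^2\rho^2(1-\rho^2)]}N+\mathbb E(T-H)^2.\tag{2}$$

Given $(u,s)$, the data are equivalent to $N$ variables $\mathcal N(0,u)$ and $N(m-1)$ contrasts $\mathcal N(0,ms)$, all independent. Let $p$ be their density. Define
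$$\rho_0:=1-\frac{s_0}{u_0},\qquad\alpha_1:=2u_0^2(1-\rho_0^2),\qquad\alpha_2:=\frac{2s_0^2}{m-1},$$
and let $\Xi:=(\alpha_1\partial_u-\alpha_2\partial_s)\log(\pi p)$. Integration by parts in $(u,s)$ gives
$$\mathbb E[(T-H)\Xi]=\mathbb E[\alpha_1\partial_uH-\alpha_2\partial_sH]=\mathbb E[\alpha_1(1-\rho^2)+\alpha_2].$$
The Gaussian Fisher information gives
$$\mathbb E\,\Xi^2=N\,\mathbb E\Big[\frac{\alpha_1^2}{2u^2}+\frac{(m-1)\alpha_2^2}{2s^2}\Big]+O(1).$$
Both expectations on the right tend to $G:=\alpha_1(1-\rho_0^2)+\alpha_2$ as $\varepsilon\to0$. Bound the last term of (2) from below by Cauchy–Schwarz, then let $N\to\infty$ and $\varepsilon\to0$ in that order. We obtain
$$\liminf N(R^\circ)^2\ge2u_0^2\rho_0^2(1-\rho_0^2)+G=2(u_0^2-D^2)+\frac{2s_0^2}{m-1}=V(D).\qquad∎$$

### A.4. Proof of Theorem 4.4

Lemma A.1, applied to the best polynomial approximation of $\varphi$, gives $R\le E_m(\varphi;[-\gamma,\gamma])+O(N^{-1/2})$. Lemmas A.3 and A.4 give $\liminf R\ge E_m(\varphi;I)$ for every interval $I\subseteq[-\gamma,\gamma]$ of length at most $2\sigma$. When $\gamma\le\sigma$ the two bounds agree. In general, $R\to0$ forces $\varphi$ to be a polynomial of degree at most $m$ on each such $I$. Since these intervals overlap, it is the same polynomial on all of them. ∎

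### A.5. Proof of Theorem 4.5

We need three facts about bandlimited approximation.

**Lemma A.5** (Proof in Section A.8). *Let $\varphi$ be 1-Lipschitz and $\omega>0$.*

*(a) $A_\omega(\varphi)\le C/\omega$. If $h\in\mathcal B_\omega$ and $\|\varphi-h\|_\infty\le A_\omega(\varphi)+1/\omega$, then $\|h^{(r)}\|_\infty\le C\omega^{r-1}$ for all $r\ge1$.*

*(b) $A_\omega(\varphi)\le\sup_g\int\varphi g$, where $g$ ranges over real Schwartz functions with $\int|g|=1$ whose Fourier transform is supported outside $[-\omega,\omega]$.*

*(c) $A_{20m/\sigma}(\varphi)\le C\sup_{|I|=2\sigma}E_m(\varphi;I)+C\sigma2^{-m}$.*

**Step 1: a general upper bound.** In Definition 3.3, take $h$ as in Lemma A.5(a), and put
$$\lambda_0:=\frac{16\sigma^2\omega^2}{m_0},\qquad\lambda:=\frac{\sigma^2\omega^2}{m_1-k}.$$
We claim that if $k\ge e^3(\lambda+\lambda_0)$, then
$$\|\mathrm uM_\varphi-M_\varphi\|_2\le\|\varphi-h\|_\infty+\frac C\omega\Big(\frac{e^{\lambda/2}}{\sqrt N}+e^{-k/2}\Big).\tag{3}$$

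Fix a pixel $i$. Its $2k-1$ group averages are independent, with mean $\theta_i$ and variance at most $4k\sigma^2/m_0$. At least $k$ of them are at least as far from $\theta_i$ as their median is. So $|t_i-\theta_i|^{2k}$ is at most the sum, over all sets of $k$ groups, of the product of their squared deviations. There are at most $4^k$ such sets. Taking expectations and then using Jensen's inequality,
$$\mathbb E|t_i-\theta_i|^{2j}\le(16k\sigma^2/m_0)^j,\qquad0\le j\le k.$$

For $0\le r<k$, Taylor's theorem gives
$$|p_i^{(r)}(\theta_i)-h^{(r)}(\theta_i)|\le C\omega^{k-1}\frac{|t_i-\theta_i|^{k-r}}{(k-r)!}.$$
Since $k^j/j!\le e^k$, it follows that
$$\mathbb E|p_i^{(r)}(\theta_i)-h^{(r)}(\theta_i)|^2\le C\omega^{2r-2}\,\frac{e^k\lambda_0^{k-r}}{(k-r)!}.\tag{4}$$
The condition on $k$ and the bound $k!\ge(k/e)^k$ give
$$e^k(\lambda+\lambda_0)^k/k!\le e^{-k}.\tag{5}$$
By (4) with $r=0$, (5) and Minkowski's inequality,
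$$\|P(x)-M_\varphi\|_2\le\|\varphi-h\|_\infty+Ce^{-k/2}/\omega .$$
This step uses no independence between pixels.

Next, condition on the first $m_0$ references and apply Lemma A.1(c) to the remaining $m_1$. Use $(m_1)_r\ge(m_1-k)^r$, the bound on $h^{(r)}$, and (4). This gives
$$\|\mathrm uM_\varphi-P(x)\|_2^2\le\frac C{N\omega^2}\sum_{r=1}^{k-1}\frac{\lambda^r}{r!}\Big(1+\frac{e^k\lambda_0^{k-r}}{(k-r)!}\Big)\le\frac{C(e^\lambda+e^{-k})}{N\omega^2},$$
where the last step uses the binomial theorem and (5). This proves (3). Taking the infimum over $h$ bounds $R$ by the right side of (3) with $A_\omega(\varphi)$ in place of $\|\varphi-h\|_\infty$.

**Step 2: the upper bounds in (i) and (ii).** If $L<4$, plug the average of the references into $M_\varphi$. Its error is at most $\tau$, which is enough for (i).

If $L\ge4$, take $\omega=\omega_*/100$, $m_0=\lfloor m/2\rfloor$ and $k=\lfloor L/4\rfloor$. Then $m_0\ge\max\{2k,m/3\}$ and $m_1-k\ge m/4$. Hence
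$$e^3(\lambda+\lambda_0)\le52e^3L/10^4\le L/8\le k.$$
Both terms in the parentheses in (3) are at most $e^{-L/16}$, and $1/\omega\le100\tau$. This proves the upper bound in (i).

For (ii), take
$$\omega=(1-\varepsilon)\omega_*,\qquad m_0=\lfloor\varepsilon m/2\rfloor,\qquad k=\lceil e^3(1+64/\varepsilon)\log N\rceil.$$
If $C_\varepsilon$ is large enough, then $L=\log N$, $m_0\ge\max\{2k,\varepsilon m/4\}$ and $m_1-k\ge(1-\varepsilon)m$. Hence $\lambda\le(1-\varepsilon)\log N$ and $\lambda_0\le64\varepsilon^{-1}\log N$. So (3) applies, and its remainder is at most $C\tau N^{-\varepsilon/2}$.

**Step 3: a lower bound from Gaussian noise.** We show that for every $m\ge1$ and $\omega:=(1+\varepsilon)\sqrt{\log N}/\tau$,
$$R^\circ\ge A_\omega(\varphi)-C_\varepsilon\tau N^{-\varepsilon/4}.\tag{6}$$
By rescaling, assume $\tau=1$, so that $\omega\ge1$. Take white Gaussian noise of variance $\sigma^2$. The average $Z$ of the references is $\mathcal N(\theta,I_N)$. The deviations of the references from $Z$ are independent of $(\theta,Z)$ and have a fixed law, so they do not affect total variation distances. Let $\Gamma$ be the standard Gaussian density, and let $q$ be the density proportional to $(1+z^2)^{-2}$.

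Fix a smooth function $\chi$ that equals 0 on $(-\infty,-1/2]$ and 1 on $[0,\infty)$. Define a real even kernel $K$ by $\widehat K(\xi)=\chi(|\xi|-\omega)e^{-\xi^2/2}$. Then $\int K=0$. Moreover $(1+z^4)|K(z)|\le\int(|\widehat K|+|\widehat K^{(4)}|)$, so
$$|K|\le\eta q,\qquad\eta:=C\omega^4e^{-(\omega-1/2)^2/2},\qquad\eta^2\le C_\varepsilon N^{-1-\varepsilon}.$$

Take $g$ as in Lemma A.5(b). Then $\int g=0$ and $g*\Gamma=g*K$. Put $\nu:=|g|*q$ and $\delta:=N^{-\varepsilon/2}$. Draw the $\theta_i$ independently from one of the two probability densities
$$\pi_\pm:=(1-\delta)(|g|\pm g)+\delta\nu .$$
The densities $p_\pm:=\pi_\pm*\Gamma$ of $Z_i$ satisfy $|p_+-p_-|\le2|g*K|\le2\eta\nu$. Since $q*\Gamma\ge cq$, we also have $p_-\ge c\delta\nu$. Therefore $\chi^2(p_+\|p_-)\le C\eta^2/\delta$. By Pinsker's inequality, the laws of the data are at total variation distance
$$t\le C\sqrt{N\eta^2/\delta}\le C_\varepsilon N^{-\varepsilon/4}.$$

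The priors may be widely spread, so $M_\varphi$ itself need not concentrate. However, estimating it is equivalent to estimating
$$Y:=\frac1N\sum_i\big(\varphi(\theta_i)-\varphi(Z_i)\big),$$
because the difference is observed. Under either prior, $\operatorname{Var}Y\le1/N$ by the Lipschitz property. Also
$$\mathbb E_+Y-\mathbb E_-Y=2(1-\delta)\int(\varphi-\varphi*K)\,g .$$
Since $\int K=0$, we have $\|\varphi*K\|_\infty\le\int|zK(z)|\,dz\le C\eta$. Lemma A.2 now gives
$$R^\circ\ge(1-t)(1-\delta)\Big(\int\varphi g-C\eta\Big)-N^{-1/2}.$$
Our bound on $t$ does not depend on $g$. Taking the supremum over $g$, and using Lemma A.5(b) and $A_\omega(\varphi)\le C$, proves (6).

**Step 4: the lower bounds in (i) and (ii).** Part (ii) follows from (6) and Lemma A.4. The factor $N/(N+1)$ costs at most $A_\omega(\varphi)/N\le C\tau/N$.

For (i) with $m\ge\log N$, use (6) with $\varepsilon=1/4$ and the fact that $A_\omega$ is nonincreasing in $\omega$. If $m<\log N$, then $L=m$ and $\omega_*=m/\sigma$. Lemmas A.3 and A.5(c) give
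$$R^\circ\ge\sup_{|I|=2\sigma}E_m(\varphi;I)-\frac{2\sigma}{\sqrt N}\ge cA_{20\omega_*}(\varphi)-C\sigma e^{-m/2}.\tag{7}$$
Finally, $\sigma e^{-m/2}\le C\tau e^{-m/16}$ and $R\ge R^\circ/2$. ∎

### A.6. Proof of Corollary 4.6

Insert $A_\omega=\beta/\omega$ in Theorem 4.5. Since $\tau N^{-\varepsilon/4}=o(1/\omega_*)$, part (ii) gives the exact constant on letting $N\to\infty$ and then $\varepsilon\to0$.

Part (i) gives $R\le C\tau/\sqrt L$. It also gives $R\ge c\tau/\sqrt L$ once $L$ is at least an absolute integer $L_0$. If $N$ is large and $L<L_0$, then $m<L_0$. The first inequality in (7) then gives $R\ge c\sigma$, because $E_{L_0}(|\cdot|;[-1,1])>0$. In all cases $R\asymp\tau/\sqrt L$, which is the stated order.

For the Gaussian model of Cai and Low, Step 3 with $m=\sigma=1$ gives the lower bound. For the upper bound, let $g^1,\dots,g^m$ be independent $\mathcal N(0,mI_n)$ vectors with average $\bar g$. The vectors $Z+g^j-\bar g$ are independent $\mathcal N(\theta,mI_n)$ references, for which $\tau=1$. Apply the corollary with $m=n$, and average over the $g^j$ to remove the randomization. ∎

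### A.7. Proof of Theorem 4.7

In this section constants may depend on $\sigma$ and the SSIM parameters. Let $d:=b^2$, and let $n'\in[n/4,n]$ be the number of windows.

**Upper bound.** The denominators in $S_W$ are polynomials with bounded coefficients, and are at least $\min\{C_1,C_2\}$ at real points. Hence, for some $\rho>1$, all $S_W$ are holomorphic and uniformly bounded near $\mathcal E_\rho^d$. Here $\mathcal E_\rho$ is the filled Bernstein ellipse of $[0,1]$ with parameter $\rho$. By Cauchy's formula, the Chebyshev coefficient with multi-index $\alpha$ is at most $C\rho^{-|\alpha|}$ in modulus. The $j$th Chebyshev polynomial of $[0,1]$ is bounded by $\rho^{j/2}$ on $\mathcal E_{\sqrt\rho}$. Consequently,
$$|S_W-p_W|\le C\rho^{-k/2}\ \text{ on }[0,1]^d,\qquad|p_W|\le C\ \text{ on }\mathcal E_{\sqrt\rho}^d .$$
By Cauchy's estimates, there is $r_0>0$ such that every partial derivative of $p_W$ of order $r$ is bounded by $C\,r!\,r_0^{-r}$ on $[0,1]^d$.

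For $|S|=r\ge1$, split $D^rP(x)[(w^j)_{j\in S}]$ into $d^r$ sums over windows, one for each ordered choice of $r$ positions within a window. For a fixed position, the map from windows to pixels is injective. Lemma A.1(a) and Minkowski's inequality give
$$\big\|D^rP(x)[(w^j)_{j\in S}]\big\|_2^2\le\frac CN(r!)^2B^r,\qquad B:=\max\{1,(d\sigma/r_0)^2\}.$$
Take $k:=\lfloor m/(2B)\rfloor$. By Lemma A.1(b) and $\binom mr\ge(m/r)^r$,
$$\operatorname{Var}[\mathrm{uSSIM}]\le\frac CN\sum_{r=1}^k\frac{B^r}{\binom mr}\le\frac CN\sum_{r=1}^k\Big(\frac{Br}m\Big)^r\le\frac{CB}{mN}\sum_{r\ge1}r2^{1-r}.$$
The bias is at most $C\rho^{-k/2}\le Ce^{-cm}$. This proves the upper bound.

**Lower bound.** Let $\Lambda$ be the set of pixels whose two coordinates are multiples of $b$. Then $|\Lambda|\ge n/(4d)$, and each window contains exactly one pixel of $\Lambda$. Set $x=f(y)$ outside $\Lambda$. Then
$$\mathrm{SSIM}=\frac1{n'}\sum_{i\in\Lambda}\psi_i(x_i),$$
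where $\psi_i$ is the sum of $S_W$ over the windows containing $i$. There are between 1 and $d$ such windows, and each has $S_W(f(y))=1$. So $\psi_i(f(y)_i)\ge1$.

Let $\ell:=\min\{1,\sigma\}$ and $I:=[0,\ell]$. We claim that
$$E_j(\psi_i;I)\ge C^{-j-1}\qquad\text{for all }j\ge0.\tag{8}$$
As a function of $x_i$, each $S_W$ has a numerator of degree at most 2 and a denominator of degree 4, both with bounded coefficients. The leading coefficient of the denominator is $v^3(1-v)\ge c$, where $v\in(0,1)$ is the weight of pixel $i$ in $W$. Let $Q_i$ be the product of these denominators. Then $c\le Q_i\le C$ on $[0,1]$. There is also a constant $r_1\ge2$ such that $|\psi_i|\le1/4$ and $|Q_i|\ge1$ on the circle $|z|=r_1$.

Let $p$ have degree at most $j$, and put $E:=\sup_I|\psi_i-p|$. The polynomial $Q_i(\psi_i-p)$ has degree at most $j+4d$ and is bounded by $CE$ on $I$. By (B2), rescaled to $I$, we get $|\psi_i-p|\le C^{j+1}E$ both on the circle and on $[0,1]$. The maximum principle for $p$ then yields
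$$1\le\psi_i(f(y)_i)\le\max_{|z|=r_1}|p(z)|+C^{j+1}E\le\tfrac14+2C^{j+1}E .$$
This proves (8). Lemma A.3 now gives
$$R\ge ce^{-Cm}-C/\sqrt n.\tag{9}$$

For the other term, let $J:=\lceil\sqrt{mN}\rceil$. By (8) with $j=0$, the oscillation of $\psi_i$ on $I$ is at least $c$. Divide the segment between a minimizer and a maximizer into $J$ equal parts. This gives $t_i,t_i'\in I$ with $|t_i'-t_i|\le\ell/J$ and $\psi_i(t_i')-\psi_i(t_i)\ge c/J$.

Partition $\Lambda$ into at most $N+1$ blocks of size at most $\kappa$. For $\zeta\in\{0,1\}$ and $i$ in block $l$, set
$$a_i^j:=t_i+\big(\zeta+\sigma Jg_{lj}/\ell\big)(t_i'-t_i),$$
where the $g_{lj}$ are independent standard Gaussians. Leave the other pixels noiseless. Conditions 1–3 hold, and the two values of the SSIM differ by at least $c/J$. The Kullback–Leibler divergence between the two laws is at most $(N+1)m\ell^2/(2\sigma^2J^2)\le1$. Pinsker's inequality and Lemma A.2 give $R\ge c/\sqrt{mN}$.

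In particular $n^{-1/2}\le C\sqrt m\,R$. Substituting this in (9) gives $ce^{-Cm}\le C\sqrt m\,R$. Hence $R\ge ce^{-Cm}$ after a change of constants. ∎

### A.8. Proof of Auxiliary Results

**Proof of Lemma A.1.** (a) Condition on $w^{j_2},\dots,w^{j_r}$. The sum is then a linear form in distinct entries of $w^{j_1}$. By Condition 3, its conditional second moment is at most
$$\kappa\sigma^2\sum_ic_i^2\prod_{l\ge2}\big(w^{j_l}_{\pi_l(i)}\big)^2.$$
By independence of the references, each product has mean at most $\sigma^{2(r-1)}$.

(b) Every term is in $L^2$, by independence. If $S\ne S'$, some $w^j$ appears linearly in one of the two terms and not in the other. Integrating it first shows that their product has mean zero. The same argument shows that every term with $S\neq\emptyset$ has mean zero.

(c) The term of (1) indexed by $S$, with $|S|=r\geq1$, is
$$\frac1{n(m)_r}\sum_ip_i^{(r)}(\theta_i)\prod_{j\in S}w_i^j.$$
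Apply (a), sum over the $(m)_r/r!$ sets of size $r$, and use $\kappa/n\le1/N$. ∎

**Proof of Lemma A.2.** We may assume $\Delta>0$. Let $y_\pm:=\mathbb E_\pm Y$. Pointwise, $(T-y_+)^2+(T-y_-)^2\ge2\Delta^2$. Integrate this against the minimum of the two data laws, which has mass $1-t$. For one of the signs we get $\|T-y_\pm\|_2\ge\sqrt{1-t}\,\Delta\ge(1-t)\Delta$ under $\mathbb P_\pm$. The triangle inequality completes the proof. ∎

**Proof of Lemma A.3.** Suppose $E_m(\psi_i;I_i)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $I_i$ of norm one that annihilates polynomials of degree at most $m$ and integrates $\psi_i$ to $E_m(\psi_i;I_i)$. Twice its positive and negative parts are probability measures $\pi_i^\pm$ with the same first $m$ moments. If $E_m(\psi_i;I_i)=0$, take any $\pi_i^+=\pi_i^-$.

Draw the $x_i$, $i\in\Lambda$, independently from $\pi_i^\pm$. Given $x$, let the $a_i^j$ be independent, supported on the endpoints of $I_i$, and of mean $x_i$. Their variance is at most $\sigma^2$. Leave the other pixels noiseless. The probability of each outcome at pixel $i$ is a polynomial of degree at most $m$ in $x_i$, so the data have the same law under both priors. Apply Lemma A.2 with $Y=M(x)$ and $t=0$. ∎

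**Proof of Lemma A.4.** Start from a problem with $N$ independent pixels. Copy each error $\theta_i$, together with its noise, to a block of $\kappa$ pixels. Give the remaining $n-\kappa N$ pixels zero error and zero noise. Conditions 1–3 hold, and the signal lies in $\mathcal X$. The new metric is a known constant plus $\kappa N/n$ times the old one, and $\kappa N/n\ge N/(N+1)$. Any estimator for the new problem therefore gives one for the old problem with at most $(N+1)/N$ times its error. ∎

**Proof of Lemma A.5.** Fix a real even Schwartz function $F$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $F_\omega(z):=\omega F(\omega z)$ and $h_0:=\varphi*F_\omega$. Then $h_0\in\mathcal B_\omega$, $\|h_0'\|_\infty\le C$ and $\|\varphi-h_0\|_\infty\le C/\omega$.

(a) The first claim follows from the last bound. For $h$ as in the statement, $h-h_0$ is bounded by $C/\omega$ and has spectrum in $[-\omega,\omega]$. By (B1), $\|h'\|_\infty\le C$. Repeated use of (B1) bounds the higher derivatives.

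(b) Let $\mathcal Y\subset L^1$ be the space of real Schwartz functions with spectrum outside $[-\omega,\omega]$. Its annihilator in $L^\infty$ consists of the bounded functions with spectrum in $[-\omega,\omega]$, which belong to $\mathcal B_\omega$ by (B1). By the Hahn–Banach theorem,
$$A_\omega(\varphi)\le\operatorname{dist}(\varphi-h_0,\mathcal Y^\perp)=\sup_{g\in\mathcal Y,\ \int|g|=1}\int(\varphi-h_0)g .$$
For $g\in\mathcal Y$ we have $\int h_0g=\int\varphi\,(g*F_\omega)=0$.

(c) By rescaling, assume $\sigma=1$, and let $E:=\sup_{|I|=2}E_m(\varphi;I)$. Define the even Schwartz function
$$\Phi(z):=F_{14m}(z)\Big(\frac{\sin6z}{6z}\Big)^m .$$
The second factor is the Fourier transform of a probability measure on $[-6m,6m]$. Hence $\widehat\Phi$ equals 1 on $[-m,m]$ and vanishes outside $[-20m,20m]$. It follows that $\Phi*\varphi\in\mathcal B_{20m}$, and that $\Phi*p=p$ for every polynomial $p$.

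By translation, it suffices to bound $|\varphi-\Phi*\varphi|$ at 0 when $\varphi(0)=0$. Let $p$ be the best approximation of $\varphi$ on $[-1,1]$ of degree at most $m$. On that interval $|\varphi-p|\le\min\{E,1\}$, so $|p|\le2$. By (B2), $|\varphi(z)-p(z)|\le3(3|z|)^m$ for $|z|\ge1$. We have $|\Phi|\le|F_{14m}|$ everywhere, and $|\Phi(z)|\le|F_{14m}(z)|(6|z|)^{-m}$ for $|z|\ge1$. Therefore
$$|\varphi(0)-\Phi*\varphi(0)|\le|\varphi(0)-p(0)|+\int|\Phi|\,|\varphi-p|\le E+(E+3\cdot2^{-m})\int|F| .\qquad∎$$
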